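\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\secref}[1]{Sec.~\ref{#1}}

\title{The VC Dimension of Prediction Intervals\\ Beyond the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interval predictors whose endpoints come from a base class of pseudo-dimension $k$. Rosenfeld, Mansour and Yom-Tov proved that their VC dimension under the interval 0/1-loss is at most $10k$. Such bounds are obtained by counting pairs of endpoints, and no constant below $9.088$ can be obtained in this way. We pass this barrier and prove a bound of $8.39k$ for every $k$.

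We also show that the optimal constant exceeds $5.4$, even for intervals whose endpoints never cross. The main tool is an exact characterization of the constant: shattering, although a worst-case requirement, is asymptotically governed by the expected cost of splitting a \emph{random} set between two classes. When one endpoint class is much simpler than the other, the same tool gives a sharp constant. All results also apply to pairwise unions and intersections of arbitrary VC classes.
\end{abstract}

\section{Introduction} \label{sec:intro}

Predicting a range that is likely to contain an unknown label is one of the basic ways of reporting uncertainty. In the discriminative approach of Rosenfeld, Mansour and Yom-Tov \cite{rmy}, the learner fixes a base class $\B$ of real functions and selects a predictor $x\mapsto[\ell(x),u(x)]$ with $\ell,u\in\B$. The predictor errs on $(x,y)$ if $y$ falls outside the interval. Their main theorem says that if the thresholds of $\B$ have VC dimension $k$, then the errors of these predictors form a class of VC dimension at most $10k$.

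In this paper we ask what the constant in this theorem should be. Let $V(k)$ be the largest VC dimension that can occur, and let
\[
c^*=\sup_{k\ge1}V(k)/k .
\]
The standard argument applies the Sauer--Shelah lemma to each endpoint, and concludes that a shattered sample of size $m$ satisfies
\begin{equation}
2^m\le\bigg(\sum_{i\le k}\binom mi\bigg)^2 .
\label{eq:counting}
\end{equation}
The largest solution is $m=(1/x_0+o(1))k$, where $x_0=0.11002\ldots$ has binary entropy $1/2$. So Eq.~\eqref{eq:counting} cannot give a constant below $1/x_0=9.088\ldots$, however carefully it is solved.

We establish three facts about $c^*$. First, $c^*<8.39$. The reason is that once one endpoint has excluded a label, the behavior of the other endpoint on that example is irrelevant. Second, $V(k)/k$ converges to $c^*$, and $c^*=2/\gamma$, where $\gamma$ is the value of an average-case problem in which each example is excluded independently at random. Third, explicit solutions to this problem give $c^*>5.4$. The best range previously known to us, stated for two classes of dimension $k$, had endpoints $3$ and $9.088\ldots$; it now becomes
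\[
5.4<c^*<8.39 .
\]
We do not determine the numerical value of $c^*$. We do obtain a sharp answer when the endpoints come from classes of dimensions $k$ and $\eta k$: as $k\to\infty$ and then $\eta\to0$, the largest VC dimension is $(2+o(1))k$.

After reviewing earlier work in \secref{sec:related}, we translate the question into one about set systems in \secref{sec:unions}, and introduce the average-case problem in \secref{sec:method}. \secref{sec:theory} proves the upper bound (\secref{subsec:upper}), the characterization (\secref{subsec:constant}), the lower bound (\secref{subsec:lower}) and the result for unequal classes (\secref{subsec:unequal}). Open questions appear in \secref{sec:discussion}.

\section{Related Work} \label{sec:related}

The bound of $10k$ is due to \cite{rmy}. Chen et al.\ \cite{chen} later gave joint guarantees on coverage and width for VC-subgraph classes, which are the classes we consider here.

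Counting bounds for Boolean combinations of VC classes go back to Dudley \cite{dudley78} and Blumer et al.\ \cite{behw}. Explicit constants were given by van der Vaart and Wellner \cite{vw}. For pairwise unions or intersections of classes of dimensions $k_1$ and $k_2$, their bound is about $4.7(k_1+k_2)$. All of these arguments multiply growth functions, as in Eq.~\eqref{eq:counting}, and we know of no earlier improvement on the constant that this gives. Our bound in the same setting is $4.2(k_1+k_2)$. For small $k$, solving Eq.~\eqref{eq:counting} numerically remains preferable to our linear bound.

Work on lower bounds has mostly concerned unions of many sets. Eisenstat and Angluin \cite{ea} showed that $r$-fold unions can have dimension $\Omega(kr\log r)$, and Csik\'os, Mustafa and Kupavskii \cite{cmk} showed this for halfspaces. For two sets, exact values are known in small cases. Two classes of dimension one can reach dimension three \cite[Ch.~4]{dudley99}, and taking products gives $3k$. This is the largest ratio that we have seen stated. Unions of two lines in the plane have dimension five \cite{epw}. The analogous question with cardinality in place of VC dimension is studied in \cite{es}.

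Several of our ingredients are borrowed. Counting the traces of one family outside a member of another is familiar from cancellative families \cite{ff}, and we remove a constant factor with the usual tensor power trick. Passing from i.i.d.\ inputs to all inputs through a few random permutations follows Ahlswede's robustification and elimination techniques \cite{a78,a86}. Our row and column layout is that of Elias's product codes \cite{elias}. The costs in \secref{subsec:guess} generalize the number of switches in a binary sequence, a standard source of classes of small VC dimension (see, e.g., \cite{hws}).

\section{Intervals vs.\ Unions} \label{sec:unions}

Let $\B$ be a class of functions $b:\X\to\R$. Its \emph{pseudo-dimension} is the VC dimension of the sets $\{(x,y):b(x)\ge y\}$. Replacing $\ge$ by $>$ does not change this number, since the labels of a finite shattered set can be shifted slightly. By complementation, neither does replacing it by $<$ or $\le$.\footnote{This is how the threshold class in \cite{rmy} has to be read, and their proof indeed treats $(x,y)$ as the input. A bound on the dimension of the level sets $\{x:b(x)\ge\theta\}$ would not suffice. Monotone functions on $\R$ have half-lines as level sets, yet $\ell(i)=i\pm\frac13$ and $u(i)=i+1$ shatter the examples $(i,i)$, $i\le m$, for every $m$.}

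We write $\F(\B_1,\B_2)$ for the predictors $[\ell,u]$ with $\ell\in\B_1$ and $u\in\B_2$, and $\F(\B)=\F(\B,\B)$. The VC dimension of such a class always refers to its error sets
\begin{equation}
\{(x,y):\ell(x)>y\}\ \cup\ \{(x,y):u(x)<y\}.
\label{eq:error}
\end{equation}
Thus $V(k)$ is the supremum of $\VC(\F(\B))$ over all $\B$ of pseudo-dimension at most $k$. A predictor is \emph{non-crossing} if $\ell\le u$ everywhere.

Let $\A,\C$ be families of subsets of a finite set $\Omega$. We say that $(\A,\C)$ \emph{generates} $\Omega$ if every $z\subseteq\Omega$ equals $a\cup c$ for some $a\in\A$ and $c\in\C$. It generates $\Omega$ \emph{disjointly} if we can always take $a\cap c=\emptyset$. We identify sets with their indicator vectors, and write $[m]=\{1,\dots,m\}$.

\begin{lemma} \label{lem:dict}
\textup{(i)} If $\B_1,\B_2$ have pseudo-dimensions at most $k_1,k_2$ and $\F(\B_1,\B_2)$ shatters $m$ examples, then $[m]$ is generated by a pair with $\VC(\A)\le k_1$ and $\VC(\C)\le k_2$.

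\textup{(ii)} Suppose $(\A,\C)$ generates $[m]$ and $\C$ is closed under complements. Then there are $\B_1,\B_2$ of pseudo-dimensions $\VC(\A),\VC(\C)$ such that $\F(\B_1,\B_2)$ shatters $m$ examples. If $\A=\C$ then $\B_1=\B_2$. If the generation is disjoint, non-crossing predictors suffice.
\end{lemma}

\begin{proof}
For (i), restrict the two sets in Eq.~\eqref{eq:error} to the shattered sample. For (ii), let $\X=[m]$, and let $b_a$ equal $1$ on $a$ and $-1$ elsewhere. The classes $\B_1=\{b_a:a\in\A\}$ and $\B_2=\{b_c:c\in\C\}$ have the stated pseudo-dimensions. The predictor $[b_a,b_{[m]\setminus c}]$ errs on $(i,0)$ exactly when $i\in a\cup c$, and its endpoints cross at $i$ exactly when $i\in a\cap c$.
\end{proof}

We will use three standard facts.
\begin{enumerate}
\item[(F1)] By the Sauer--Shelah lemma \cite{sauer,shelah}, a family of VC dimension at most $k$ has at most $\sum_{i\le k}\binom ni\le t^{-k}(1+t)^n$ traces on any $n$ points, for every $t\in(0,1]$.
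\item[(F2)] The \emph{product} $\A\times\A'=\{a\cup a':a\in\A,\ a'\in\A'\}$ of nonempty families on disjoint sets has dimension $\VC(\A)+\VC(\A')$. Products preserve generation, disjoint generation and closure under complements.
\item[(F3)] On a common set, $\VC(\A\cup\A')\le\VC(\A)+\VC(\A')+1$. Indeed, a larger set splits into a part on which $\A$ misses a trace and a part on which $\A'$ misses a trace.
\end{enumerate}

\section{Method} \label{sec:method}

A generating pair must produce every subset while keeping within a hard limit on its dimension. Our approach relaxes both demands: we put a price on each set, and ask only that a random subset be cheap on average.

\subsection{Average-case Objective} \label{subsec:objective}

Let $|\Omega|=n\ge1$. A function $\phi:2^\Omega\to[0,n]$ is a \emph{cost} if for every $S\subseteq\Omega$ there is a $T\subseteq S$ such that
\[
a\cap S=T\quad\Longrightarrow\quad\phi(a)\ge|S| .
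\]
It follows that $\{a:\phi(a)\le d\}$ has VC dimension at most $d$, for every $d\ge0$. Moreover, a sum of costs on disjoint sets is a cost on their union, since $T$ can be chosen separately in each part.

A \emph{scheme} consists of two costs $\phi,\psi$ on some $\Omega$, together with a rule that splits each $z\subseteq\Omega$ as $z=a(z)\cup c(z)$. It is \emph{disjoint} if $a(z)\cap c(z)=\emptyset$ for all $z$. Let $Z$ contain each point independently with probability $q$. The two \emph{rates} of the scheme at $q$ are $\E\phi(a(Z))/n$ and $\E\psi(c(Z))/n$, and their sum is its \emph{total rate}. Our objective is
\begin{equation}
\gamma=\sup_{q\in[0,1]}\ \inf_{\text{schemes}}\ \frac1n\,\E\big[\phi(a(Z))+\psi(c(Z))\big].
\label{eq:gamma}
\end{equation}
Note that the scheme, including its size and its costs, may depend on $q$.

\subsection{Guessing Costs} \label{subsec:guess}

To bound $\gamma$ we need a supply of costs. Order $\Omega$, and for each point $i$ fix a \emph{guess} $g_i(a)\in\{0,1\}$ that reads a fixed, possibly empty, set of earlier bits of $a$.

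\begin{lemma} \label{lem:guess}
If no bit is read by two guesses, then $\phi(a)=|\{i:a_i\ne g_i(a)\}|$ is a cost.
\end{lemma}

\begin{proof}
Given $S$, build $a^*$ bit by bit so that the guesses are wrong exactly on $S$, and let $T=a^*\cap S$. Suppose $a\cap S=T$. Let $D$ be the set where $a$ and $a^*$ differ, and let $G$ be the set where their guesses differ. Then $D\cap S=\emptyset$. Every guess in $G$ reads a bit in $D$, so $|G|\le|D|$. The guesses for $a$ are wrong exactly on $S\triangle D\triangle G$, which has at least $|S|+|D|-|G|\ge|S|$ elements.
\end{proof}

We think of $a$ and $c$ as held by a first and a second player, each with a guessing cost. In our schemes every point has an \emph{owner}, and the other player guesses $0$ there. If the owner's guess at $i$ is $g$, we proceed as follows.
\begin{itemize}
\item If $i\notin z$, neither player takes $i$. The total cost at $i$ is $g$.
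\item If $i\in z$ and $g=1$, the owner takes $i$. The cost is $0$.
\item If $i\in z$ and $g=0$, then either the owner takes $i$, or it is \emph{handed over} to the other player. The cost is $1$ in both cases, and we call $i$ a \emph{choice point}.
\end{itemize}
Such schemes are disjoint. Their advantage comes from the choice points: the splitting rule sees all of $z$, so it can use each choice to steer later guesses.

\section{Theoretical Analysis} \label{sec:theory}

We first bound $c^*$ from above. We then show that the relaxation in Eq.~\eqref{eq:gamma} loses nothing, and use this to bound $c^*$ from below.

\subsection{Upper Bound} \label{subsec:upper}

In a union $a\cup c$, the set $c$ matters only outside $a$. To profit from this we reveal the larger of the two sets first, and give large unions slightly more weight.

\begin{theorem} \label{thm:upper}
If $\B$ has pseudo-dimension at most $k$, then $\VC(\F(\B))\le8.39k$. More precisely, if $\B_1,\B_2$ have pseudo-dimensions at most $k_1,k_2$, then
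\[
\VC(\F(\B_1,\B_2))\le4.192\,(k_1+k_2).
\]
\end{theorem}

\begin{proof}
Suppose first that $(\A,\C)$ generates $[m]$ and that both families have dimension at most $k$. Fix $r,t\in(0,1]$, let $s=\sqrt{1+t}$, and give each $z\subseteq[m]$ the weight $s^{|z|}$. The total weight is $(1+s)^m$.

For each $z$ choose a representation $z=a\cup c$, and charge $z$ to the larger of the two sets, breaking ties arbitrarily. Fix $a\in\A$. A set $z$ charged to $a$ has $|z|\le2|a|$, so its weight is at most $(1+t)^{|a|}$. It is determined by the trace of $c$ on $[m]\setminus a$, so by (F1) there are at most $t^{-k}(1+t)^{m-|a|}$ such sets. The weight charged to $a$ is therefore at most $t^{-k}(1+t)^m$, and the same holds for each $c\in\C$. As $|\A|+|\C|\le2r^{-k}(1+r)^m$, we get
\begin{equation}
\left(\frac{1+s}{(1+r)(1+t)}\right)^m\le2\,(rt)^{-k}.
\label{eq:weighted}
\end{equation}
By (F2), we may apply Eq.~\eqref{eq:weighted} to $j$-fold products, with $jm$ and $jk$ in place of $m$ and $k$. Taking $j$th roots and letting $j\to\infty$ removes the factor $2$. With $r=2/15$, $t=23/121$ and $s=12/11$, the result is
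\[
m\le\frac{\ln(1815/46)}{\ln(1265/816)}\,k\le\frac{3.6753}{0.4384}\,k\le8.384\,k .
\]
If instead the dimensions are at most $k_1$ and $k_2$, then $(\A\times\C,\ \C\times\A)$ generates a set of $2m$ points, and both of these families have dimension at most $k_1+k_2$. Hence $2m\le8.384(k_1+k_2)$. Lemma~\ref{lem:dict}(i) completes the proof.
\end{proof}

The proof uses nothing about the two families except their dimensions, and intersections reduce to unions by complementation. This gives:

\begin{corollary}
For any two set systems of VC dimensions $k_1$ and $k_2$, the class of pairwise unions and the class of pairwise intersections each have VC dimension at most $4.192(k_1+k_2)$.
\end{corollary}

In terms of learning, suppose that $m(d)$ samples suffice for an $(\epsilon,\delta)$-guarantee over every loss class of VC dimension at most $d$. Then $m(\lfloor8.39k\rfloor)$ samples suffice for $\F(\B)$, in place of the $m(10k)$ of \cite{rmy}.

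\subsection{The Optimal Constant} \label{subsec:constant}

To turn schemes into a generating pair, we pool many permuted copies of many schemes. The danger is that pooling even two families can double the VC dimension. We avoid this by making every copy a product of very many small factors. Such a product misses almost all traces on any set noticeably larger than its dimension.

The price is that no factor may fail, although on a random input some factors will be overloaded. We therefore let the factors of one player be rows and those of the other be columns. An overloaded row can then be passed to the other player, adding only a little to each column.

\begin{lemma} \label{lem:transfer}
Let $\alpha,\beta\ge0$ and $\eps\in(0,1)$. Suppose that for every $q\in[0,1]$ some scheme has rates below $\alpha+\eps$ and $\beta+\eps$, respectively. Then, for some $m\ge1$, the set $[m]$ is generated by complement-closed families with
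\[
\VC(\A)\le(\alpha+6\eps)m,\qquad\VC(\C)\le(\beta+6\eps)m .
\]
If $\alpha=\beta$, we can take $\A=\C$. If the schemes are disjoint, so is the generation.
\end{lemma}

\begin{proof}
Rates are polynomials in $q$, so by compactness a finite list of schemes suffices for all $q$. Let $h$ be its length. Placing copies of a scheme side by side does not change its rates, so we may assume that all $h$ schemes are defined on the same set of $n$ points.

\emph{Rows and columns.} Let $N\ge1/\eps$ be a large integer and $M=4^{nN}$. The ground set consists of $M$ grids, each grid has $N\times N$ cells, and each cell is a copy of the $n$ points. Thus $m=MN^2n$ and $\ln m=O(N)$. In total there are $MN$ rows and $MN$ columns, each containing $nN$ points.

Fix a scheme $\sigma$ from the list, with costs $\phi,\psi$. Call a subset of a row \emph{admissible} if its $\phi$-cost, summed over cells, is at most $(\alpha+3\eps)nN$, or if it has at most $\eps nN$ points. By (F3), the admissible subsets of a row have VC dimension at most
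\begin{equation}
(\alpha+4\eps)nN+1\le(\alpha+5\eps)nN .
\label{eq:row}
\end{equation}
Let $\A_\sigma$ be the product of these families over all rows. Define $\C_\sigma$ in the same way, using columns, $\psi$ and $\beta$.

\emph{Splitting a random set.} Let $Z\subseteq[m]$ be random with density $q$, and let $\sigma$ be a listed scheme that suits $q$. Split $Z$ in every cell according to $\sigma$. Call a row \emph{bad} if its $\phi$-cost exceeds $(\alpha+2\eps)nN$, and a column \emph{bad} if its $\psi$-cost exceeds $(\beta+2\eps)nN$. By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ independent variables in $[0,n]$ exceeds its mean by $\eps nN$ with probability at most $e^{-2\eps^2N}$. Rows are mutually independent, and so are columns. A union bound over grids and over sets of rows or columns shows that, except with probability
\[
p_N=2M\,2^Ne^{-2\eps^3N^2},
\]
every grid has at most $\eps N$ bad rows and at most $\eps N$ bad columns.

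On this event we repair the split. In a cell of a bad column, all points of $Z$ go to the first player alone. In a cell of a bad row and a good column, they all go to the second player alone. Other cells are unchanged. After the repair:
\begin{itemize}
\item a good row has changed in at most $\eps N$ cells, so its cost is at most $(\alpha+3\eps)nN$;
\item in a bad row, the first player holds points only in bad columns, hence at most $\eps nN$ points;
\item a good column has changed in at most $\eps N$ cells, so its cost is at most $(\beta+3\eps)nN$;
\item in a bad column, the second player holds nothing.
\end{itemize}
So with probability at least $1-p_N$ we have $Z=a\cup c$ with $a\in\A_\sigma$ and $c\in\C_\sigma$, where $a\cap c=\emptyset$ if $\sigma$ is disjoint. We then say that $\sigma$ \emph{handles} $Z$.

\emph{Splitting every set.} Fix $z\subseteq[m]$, let $q=|z|/m$, and choose $\sigma$ accordingly. The event $|Z|=|z|$ has probability at least $1/(m+1)$, because $|z|$ is a mode of $|Z|$. Conditioned on it, $Z$ is distributed as $\pi(z)$ for a uniformly random permutation $\pi$. Hence $\sigma$ fails to handle $\pi(z)$ with probability at most $(m+1)p_N$, which is at most $1/2$ for large $N$. Draw $m+1$ independent permutations. Since $2^m2^{-(m+1)}<1$, there is an outcome $\pi_0,\dots,\pi_m$ such that, for every $z$, some listed scheme handles some $\pi_j(z)$.

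Let $\A$ consist of all members of the families $\pi_j^{-1}(\A_\sigma)$, together with their complements, and define $\C$ likewise. If $\alpha=\beta$, replace both by $\A\cup\C$. The pair generates $[m]$, disjointly if the schemes are disjoint.

\emph{Dimension.} The family $\A$ is a union of at most $4h(m+1)$ product families. Each of these has $MN$ factors, which live on blocks of $nN$ points and obey the bound in Eq.~\eqref{eq:row}. Let $|S|>(\alpha+6\eps)m$, and fix one of the products. Call a block \emph{heavy} if it contains more than $(\alpha+5\eps)nN$ points of $S$. The other blocks contain at most $(\alpha+5\eps)m$ points of $S$ in total, so there are at least $\eps MN$ heavy blocks. In each heavy block the factor misses a trace on $S$. The fraction of subsets of $S$ that are traces of the product is therefore at most
\[
(1-2^{-nN})^{\eps MN}\le\exp(-\eps N2^{nN}).
\]
For large $N$ this is less than $1/(4h(m+1))$, so $\A$ does not shatter $S$. The same argument applies to $\C$.
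\end{proof}

\begin{theorem} \label{thm:constant}
With $\gamma$ as in Eq.~\eqref{eq:gamma}, we have $\displaystyle c^*=\lim_{k\to\infty}\frac{V(k)}k=\frac2\gamma$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$. For each $q$ take a scheme of total rate below $\gamma+2\eps$, and place next to it a copy in which the players exchange roles. Both rates of the combined scheme are below $\gamma/2+\eps$. Lemma~\ref{lem:transfer} gives a complement-closed $\A$ of dimension at most $d=(\gamma/2+6\eps)m$ such that $(\A,\A)$ generates $[m]$. Applying Lemma~\ref{lem:dict}(ii) to the product of $\lfloor k/d\rfloor$ copies of $\A$ yields
\begin{equation}
V(k)\ge\frac k{\gamma/2+6\eps}-m .
\label{eq:allk}
\end{equation}
Here $m$ does not depend on $k$. As $\eps$ is arbitrary, Theorem~\ref{thm:upper} forces $\gamma>0$, and $\liminf_kV(k)/k\ge2/\gamma$.

Conversely, let $(\A,\C)$ generate $[m]$ with dimensions at most $k$. Let $\phi$ equal $\min\{k,m\}$ on $\A$ and $m$ elsewhere. This is a cost: for $|S|\le k$ any $T$ will do, and for $|S|>k$ we take a trace that $\A$ misses. Define $\psi$ from $\C$ in the same way, and split each $z$ into members of $\A$ and $\C$. The total rate is at most $2k/m$ for every $q$, so $m\le2k/\gamma$. By Lemma~\ref{lem:dict}(i), $V(k)\le2k/\gamma$ for all $k$.
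\end{proof}

\subsection{Lower Bound} \label{subsec:lower}

We now need a good scheme for each density. Simple schemes suffice except near $q=0.6$, where we let a single choice point steer two guesses. The calculation for that range is carried out in the supplementary material.

\begin{lemma} \label{lem:middle}
For every $q\in[0.587,0.63]$ there is a disjoint scheme of total rate below $0.37$.
\end{lemma}

\begin{theorem} \label{thm:lower}
We have $c^*\ge200/37>5.4$. Moreover, for every sufficiently large $k$ there is a base class $\B$ of pseudo-dimension $k$ such that the non-crossing predictors in $\F(\B)$ shatter more than $5.4k$ examples.
\end{theorem}

\begin{proof}
We show that for every $q$, the infimum of the total rate over disjoint schemes is at most $0.37$. For $q\ge0.63$, take a single point whose owner guesses $1$. The total rate is $1-q\le0.37$. For $0.587\le q\le0.63$, use Lemma~\ref{lem:middle}.

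For $q\le0.587$, let the players own the points $1,\dots,n$ alternately. The owner of $i$ guesses its own bit at $i-1$, or $0$ if $i=1$. No bit is read twice, so Lemma~\ref{lem:guess} applies. The guess at $i+1$ is $1$ exactly when $i$ was handed over. We hand over a choice point $i<n$ exactly when $i+1\in z$, so that the next point costs nothing and is not a choice point. A point that does not follow a choice point has guess $0$. Hence the total cost is the number of choice points, and the probability $p_i$ that $i$ is one satisfies
\[
p_1=q,\qquad p_{i+1}=q(1-p_i).
\]
Summing gives $(1+q)\sum_ip_i\le q(n+1)$. Letting $n\to\infty$, the infimum of the total rate is at most $q/(1+q)\le0.587/1.587<0.37$.

The derivation of Eq.~\eqref{eq:allk} now applies with $0.37$ in place of $\gamma$. Since the schemes are disjoint, it uses only non-crossing predictors. They shatter at least $k/(0.185+6\eps)-m$ examples, which exceeds $5.4k$ when $\eps$ is small and $k$ is large. A further product with a full power set brings the pseudo-dimension up to exactly $k$.
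\end{proof}

\subsection{Unequal Endpoint Classes} \label{subsec:unequal}

Let $V(k_1,k_2)$ be the supremum of $\VC(\F(\B_1,\B_2))$ over classes of pseudo-dimensions at most $k_1$ and $k_2$. If the upper endpoint is a fixed function, the dimension is at most $k_1$. One might expect it to stay near $k_1$ when $k_2$ is a tiny fraction of $k_1$. In fact it can double, and no more.

\begin{theorem} \label{thm:unequal}
For every $\eta\in(0,1)$,
\[
2\le\liminf_{k\to\infty}\frac{V(k,\lfloor\eta k\rfloor)}k\le\limsup_{k\to\infty}\frac{V(k,\lfloor\eta k\rfloor)}k ,
\]
and the right-hand side tends to $2$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Take a single point, which the first player owns and never hands over, and let that player guess the likelier bit. The rates are $\min\{q,1-q\}$ and $0$. Apply Lemma~\ref{lem:transfer} with $\alpha=1/2$, $\beta=0$ and any $\eps\le\eta/12$. A product of $\lfloor k/((\frac12+6\eps)m)\rfloor$ copies of the resulting pair has dimensions at most $k$ and $\eta k$, and generates at least $k/(\frac12+6\eps)-m$ points. Lemma~\ref{lem:dict}(ii) gives the lower bound as $\eps\to0$.

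For the upper bound, fix $r\in(0,1)$. If $m$ examples are shattered, then Lemma~\ref{lem:dict}(i) and (F1) give $2^m\le r^{-k}\eta^{-\eta k}(1+r)^m(1+\eta)^m$. For small $\eta$ this reads
\[
\frac mk\le\frac{\ln(1/r)+\eta\ln(1/\eta)}{\ln\frac2{1+r}-\ln(1+\eta)} .
\]
The right-hand side tends to $2$ when we let $\eta\to0$ and then $r\to1$.
\end{proof}

\section{Discussion} \label{sec:discussion}

We have shown that the constant $10$ in the theorem of \cite{rmy} can be replaced by $8.39$, which is below the limit of the counting argument, and cannot be replaced by $5.4$. The lower bound concerns the VC dimension of worst-case base classes. Specific classes such as linear functions may behave better, and generalization bounds that work directly with the growth function are not limited by it.

The value of $c^*$ remains open. By Theorem~\ref{thm:constant}, nothing is lost in either direction by studying only i.i.d.\ error patterns, and we have no reason to believe that our schemes are optimal. On the upper side, our proof saves on the endpoint that is revealed second and counts the first in full, so a natural next step is to save on both. We also do not know whether forbidding the endpoints to cross lowers the optimal constant.

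\newpage
\part*{Supplementary Material}

\section{A Scheme for Intermediate Densities}

This section proves Lemma~\ref{lem:middle}. We write $\bar q=1-q$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\begin{proof}
\emph{The scheme.} Take $J$ units of four points each, $(j,1),\dots,(j,4)$ for $j=1,\dots,J$, in lexicographic order. Recall that the first player holds $a$ and the second holds $c$. With the convention $a_{0,2}=0$, the owners and their guesses are:
\[
\begin{array}{c|cccc}
\text{point}&(j,1)&(j,2)&(j,3)&(j,4)\\ \hline
\text{owner}&\text{first}&\text{second}&\text{second}&\text{first}\\
\text{guess}&a_{j-1,2}&c_{j,1}&1-c_{j,2}&1-a_{j,3}
\end{array}
\]
No bit of $a$ or of $c$ is read twice, so Lemma~\ref{lem:guess} gives two costs.

Fix a unit $j$, call its points $1,2,3,4$, and call the first point of the next unit $5$. Under the rules of \secref{subsec:guess}:
\begin{itemize}
\item the guess at $2$ is $1$ exactly when point $1$ is handed over;
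\item the guesses at $(5,3)$ are $(0,1)$ if $z_2=0$, are $(0,0)$ if the owner takes point $2$, and are $(1,1)$ if point $2$ is handed over;
\item the guess at $4$ is $0$ exactly when point $3$ is handed over.
\end{itemize}
The dependencies form a tree, with edges $1\to2$, $2\to3$, $2\to5$ and $3\to4$ in each unit. Given $z$, we resolve all choice points so as to minimize the total cost.

\emph{The recursion.} Let $F_i(g)$ be the least cost of point $i$ and all its descendants when the owner's guess at $i$ is $g$. In the last unit, set $F_5=0$. Then $F_4(g)=|z_4-g|$, and the other values are:
\[
\begin{array}{c|c|c|c}
&z_i=0&z_i=1,\ g=1&z_i=1,\ g=0\\ \hline
F_3(g)&g+F_4(1)&F_4(1)&1+\min_vF_4(v)\\
F_2(g)&g+F_5(0)+F_3(1)&F_5(0)+F_3(0)&1+\min_v\big(F_5(v)+F_3(v)\big)\\
F_1(g)&g+F_2(0)&F_2(0)&1+\min_vF_2(v)
\end{array}
\]
where $v$ ranges over $\{0,1\}$. The total cost is $F_1(0)$ in the first unit.

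Let $D_i=F_i(1)-F_i(0)$. For $i\le4$ we have $D_i=1$ if $z_i=0$. If $z_i=1$, then
\begin{equation}
D_4=-1,\quad D_3=(D_4)_+-1,\quad D_2=(D_5+D_3)_--1,\quad D_1=(D_2)_--1,
\label{eq:D}
\end{equation}
respectively. By induction from the last unit, all $D_i$ lie in $\{-1,0,1\}$.

Now let $z$ be random with density $q$. Each $z_i$ is independent of the subtrees below $i$, so the table gives
\[
\E F_3(1)=2\bar q,\qquad
\E F_2(1)=3\bar q+\E F_5(0)-q\,\E D_3,\qquad
\E F_1(1)=\bar q+\E F_2(0).
\]
The contribution of unit $j$ to the expected total cost is thus
\begin{equation}
\Delta_j=\E F_1(0)-\E F_5(0)=4\bar q-q\,\E D_3-\E D_2-\E D_1 .
\label{eq:increment}
\end{equation}

\emph{The distributions.} Let $y_j=\P[D_2=-1]$ in unit $j$, and let $j<J$. By Eq.~\eqref{eq:D}, the following probabilities hold:
\[
\begin{array}{c|ccc}
&1&0&-1\\ \hline
D_3&\bar q&q\bar q&q^2\\
D_1&\bar q&qy_j&q(1-y_j)\\
D_5&\bar q&qy_{j+1}&q(1-y_{j+1})
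\end{array}
\]
The variables $D_5$ and $D_3$ depend on disjoint sets of points, and so are independent. Therefore
\[
\P[D_5+D_3=-2]=q^3(1-y_{j+1}),\qquad
\P[D_5+D_3<0]=q^2(1-y_{j+1})+q^3y_{j+1}.
\]
Using Eq.~\eqref{eq:D} once more,
\[
\P[D_2=1]=\bar q+q^4(1-y_{j+1}),\qquad
y_j=q-q^3+q^3\bar q\,y_{j+1}.
\]
The second relation is a contraction, so as $J-j\to\infty$,
\[
y_j\to y=\frac{q-q^3}{1-q^3\bar q}.
\]
We have $\E D_3=\bar q-q^2$, and in the limit $\E D_2=\bar q+q^4(1-y)-y$ and $\E D_1=\bar q-q(1-y)$. Substituting into Eq.~\eqref{eq:increment}, we find that $\Delta_j$ tends to
\[
\Delta=P(q)+y\,(1-q+q^4),\qquad P(q)=2-2q+q^2+q^3-q^4 .
\]
Since $\Delta_j$ depends only on $J-j$, the total rate $\frac1{4J}\sum_j\Delta_j$ tends to $\Delta/4$ as $J\to\infty$.

\emph{The estimate.} Let $q\in[0.587,0.63]$.
\begin{itemize}
\item We have $P'(q)=-2+2q+3q^2-4q^3\le-2+1.26+1.2-0.8<0$. Hence $P(q)\le P(0.587)<1.2542$.
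\item The convex function $1-q+q^4$ is below $0.5318$ at both endpoints, and hence throughout.
\item We have $q-q^3\le2/(3\sqrt3)<0.385$. Also, $q^3\bar q$ increases up to $q=3/4$, so $q^3\bar q\le0.63^3\cdot0.37<0.0926$. Hence $y<0.385/0.9074<0.4243$.
\end{itemize}
Altogether $\Delta<1.2542+0.4243\cdot0.5318<1.48$, so the total rate is below $0.37$ for large $J$.
\end{proof}

\end{document}
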